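# Minimum Variance Consistent Reconstruction with as Many Functions as Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—A signal consistent with N under-determined samples can be built from N of the K available reconstruction functions. We determine how much noise variance this economy costs. The functions are selected by one ℓ¹ minimization with independent Rayleigh weights. For every real sampling matrix A of full row rank, and centered Gaussian samples with covariance ADAᵀ for a positive diagonal D, this random linear program is exactly solvable. Its support is determinantal, and its cost is gamma distributed. If A has no zero column, the covariance of its solution is exactly D. For tight frames, orthonormal reconstruction functions and white Gaussian noise of level σ, the noise variance is therefore at most σ²K. This is the exact worst-case optimum over all selection rules. The subset selection bound is σ²N(K−N+1), and for K ≥ 2N we show that selection independent of the samples costs at least a constant times σ²K√N on some frames. By duality, every over-determined linear model of full column rank with white Gaussian noise has an unbiased estimator that interpolates as many samples as there are unknowns, with at most twice the least squares covariance.**

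## I. Introduction

Consistency is a basic criterion in sampling theory: sampling the reconstructed signal should return the observed data [1]. With N samples and K > N reconstruction functions, it leaves K−N degrees of freedom. They are usually removed by confining the reconstruction to an N-dimensional subspace L. This subspace has been chosen from prior information [2], by a minimax principle [3], and by minimizing the variance due to noise [4].

The minimum variance subspace of Hirabayashi [4] generally involves all K functions, although N suffice for consistency. It is natural to ask for the minimum variance when only N may be used. Consider a tight frame and white noise of level σ, for which the unrestricted minimum is σ²N. The best published bound that we know for all such frames is σ²N(K−N+1), from subset selection [5], [6]. The conjecture of Goreinov, Tyrtyshnikov and Zamarashkin [7], recently proved for N = 2 [8], concerns the spectral norm. Applied directly, it would give σ²NK.

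In these results L is fixed before the samples are seen. Minimization of the ℓ¹ norm also uses N functions, but selects them from the samples. Its stability has been proved for random matrices and under restricted isometry or null space conditions [9]–[11]. Sharp asymptotics are known for Gaussian matrices [12], [13].

In this paper, we show that random weights with the Rayleigh distribution make ℓ¹ minimization exactly solvable for every real matrix of full row rank. The samples are assumed to be Gaussian, with a covariance that independent coefficients would produce. The reconstructed coefficients then have the same covariance as those K independent coefficients, although only N of them are nonzero. For tight frames and white Gaussian noise this gives the variance σ²K, which no rule can improve in the worst case. When K = 2N, the price of using N functions falls from the factor N+1 to the factor 2.

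The selected set has the volume sampling, or determinantal, distribution [6], [14], [15]. Thus the distribution behind the bound σ²N(K−N+1) also gives σ²K, once it is suitably coupled with the samples. Linear programs were used to sample determinantal measures in [16], but within a Metropolis chain. Here a single program is exact.

This paper is organized as follows. Section II formulates the problem and reviews the case of a fixed subspace. Section III solves the random linear program. Section IV derives the minimum variance and shows that dependence on the samples is necessary. Section V treats the over-determined case, and Section VI concludes the paper.

## II. Consistent Sampling with a Fixed Subspace

Let H be a real Hilbert space with sampling functions $\psi_1,\dots,\psi_N$, spanning $V_s$, and linearly independent reconstruction functions $\varphi_1,\dots,\varphi_K$, spanning $V_r$. Let A be the N×K matrix with entries $\langle\varphi_k,\psi_n\rangle$ and columns $a_k$. Until Section V, we assume that A has rank N. The signal $\tilde f=\sum_k x_k\varphi_k$ is consistent with the sample vector y if

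$$Ax=y. \tag{1}$$

We call $S\subset\{1,\dots,K\}$ a *basis* if the submatrix $A_S$ with columns in S is square and invertible. Then $L_S=\operatorname{span}\{\varphi_k:k\in S\}$ is a complement of $V_r\cap V_s^\perp$ in $V_r$. It contains exactly one consistent signal, with coefficients $A_S^{-1}y$.

An *N-term rule* assigns to y a solution of Eq. (1) with at most N nonzero entries. It may be nonlinear and randomized. The *noise variance* of a rule is

$$J=E\|\tilde f\|^2\quad\text{when } y \text{ consists of noise only}.$$

For reconstruction in a fixed subspace L, this is the variance J[L] minimized in [4].

We speak of the *standard case* when the $\varphi_k$ are orthonormal, $AA^T=I$, and the noise is $\mathcal N(0,\sigma^2I)$. It covers every subsampled real orthogonal transform. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

**Proposition 1:** [4]–[6] In the standard case, the minimum of J[L] over all complements L is σ²N. Further, $J[L_S]=\sigma^2\|A_S^{-1}\|_F^2$, and some basis satisfies

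$$J[L_S]\le\sigma^2N(K-N+1). \tag{2}$$

## III. Consistent Sampling with Rayleigh Weights

Let $D=\operatorname{diag}(d_1,\dots,d_K)$ with all $d_k>0$, and assume that

$$y\sim\mathcal N(0,\sigma^2ADA^T). \tag{3}$$

This includes the noise of the standard case, with D = I. For arbitrary A, it includes independent centered Gaussian signal coefficients, and independent Gaussian noise added to the coefficients before sampling.

Let $w_1,\dots,w_K$ be independent of each other and of y, with the Rayleigh distribution

$$P(w_k>t)=e^{-t^2/2}\qquad(t\ge0).$$

We reconstruct the signal with the coefficients

$$\hat x=\arg\min\Big\{\sum_{k=1}^K\frac{w_k|x_k|}{\sqrt{d_k}}\;:\;Ax=y\Big\}. \tag{4}$$

This is a linear program, and it does not require σ. Our main result is the following.

**Theorem 1:** Let A be any real N×K matrix of rank N, and assume Eq. (3).

(i) Almost surely, $\hat x$ is unique and its support $\hat S$ is a basis. For every basis S,

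$$P(\hat S=S)=\frac{(\det A_S)^2\prod_{k\in S}d_k}{\det(ADA^T)}. \tag{5}$$

(ii) Given $\hat S$, the N numbers $w_k|\hat x_k|/(\sigma\sqrt{d_k})$, $k\in\hat S$, are independent exponential variables of mean one. In particular, the minimum in Eq. (4), divided by σ, has the Gamma(N,1) distribution and is independent of $\hat S$.

(iii) The entries of $\hat x$ have mean zero and are uncorrelated. If $a_k\ne0$, then $E\hat x_k^2=\sigma^2d_k$, and otherwise $\hat x_k=0$. Hence, if A has no zero column,

$$E\,\hat x\hat x^T=\sigma^2D. \tag{6}$$

For N = 1, part (i) is the familiar race between exponential variables. The general proof has three steps. We first integrate out the weights outside the optimal basis, a device used for exponential costs in [17]. We then change to the variables of the central path of interior point methods. Finally, we sum over the $2^N$ orthants with the following lemma. It is an identity of Euler–Jacobi type [18], which we prove directly by the classical Bezoutian construction.

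For $s\in\{-1,1\}^N$, let $O_s$ be the open orthant with signs s. For $I\subset\{1,\dots,N\}$, write $x^I=\prod_{i\in I}x_i$.

**Lemma 1:** Let G be a symmetric positive definite N×N matrix, $b\in\mathbf R^N$, and $p\in(0,\infty)^N$. The system

$$v=Gx-b,\qquad x_iv_i=p_i\quad(i=1,\dots,N) \tag{7}$$

has exactly one solution $(x(s),v(s))$ in each $O_s\times O_s$. Put

$$\Delta_s=\det\big(\operatorname{diag}v(s)+\operatorname{diag}(x(s))\,G\big),\qquad \omega_s=\frac{\prod_i v_i(s)}{\Delta_s}.$$

Then $\Delta_s\neq0$, $\omega_s>0$, and

$$\sum_s\omega_s=1,\qquad\sum_s\omega_s\,x(s)=0,\qquad\sum_s\omega_s\,x(s)x(s)^T=\operatorname{diag}\Big(\frac{p_i}{G_{ii}}\Big). \tag{8}$$

*Proof:* Eq. (7) says that x is a critical point of

$$\tfrac12x^TGx-b^Tx-\sum_ip_i\log|x_i|.$$

On $O_s$ this function is strictly convex, and it tends to infinity both at the boundary and at infinity. It therefore has exactly one critical point there. Since $p_i>0$, the vector v(s) also lies in $O_s$.

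The diagonal matrix $T=\operatorname{diag}(v_i(s)/x_i(s))$ is positive definite. We have $\Delta_s=\det(T+G)\prod_ix_i(s)\ne0$, and so $\omega_s=\det T/\det(T+G)>0$.

Let (x,v) and (x′,v′) be the solutions for two different sign vectors s and t. Then

$$0=x_iv_i-x_i'v_i'=v_i(x_i-x_i')+x_i'\big(G(x-x')\big)_i .$$

Thus $\operatorname{diag}v+\operatorname{diag}(x')G$ annihilates the nonzero vector x−x′, and its determinant is zero. For s = t, the same determinant is $\Delta_s$. Expanding it in the principal minors $\det G_I$, with $\det G_\emptyset=1$, gives

$$\sum_I x(t)^I\,\frac{\det G_I\;v(s)^{I^c}}{\Delta_s}=\delta_{ts}. \tag{9}$$

There are $2^N$ sign vectors and $2^N$ subsets. Hence Eq. (9) states that UW is the identity for the *square* matrices

$$U_{t,I}=x(t)^I,\qquad W_{I,s}=\det G_I\;v(s)^{I^c}/\Delta_s.$$

It follows that WU is also the identity. Since $W_{\emptyset,s}=\omega_s$, the row of WU indexed by the empty set reads

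$$\sum_s\omega_s\,x(s)^I=\begin{cases}1&I=\emptyset,\\0&I\ne\emptyset.\end{cases}$$

The sets with at most two elements give all of Eq. (8) except the diagonal of the last sum. For the diagonal, multiply $x_i(Gx-b)_i=p_i$ by $\omega_s$ and sum over s. The linear and mixed terms vanish, leaving $G_{ii}\sum_s\omega_sx_i(s)^2=p_i$. ∎

*Proof of Theorem 1:* Replace A, x and y by

$$(ADA^T)^{-1/2}AD^{1/2},\qquad\sigma^{-1}D^{-1/2}x,\qquad\sigma^{-1}(ADA^T)^{-1/2}y.$$

This reduces all statements to the case D = I, σ = 1, $AA^T=I$ and $y\sim\mathcal N(0,I)$.

*Step 1: the optimal basis.* For a basis S, put $B=A_S$ and define

$$x=B^{-1}y,\qquad v_i=w_i\operatorname{sign}x_i\quad(i\in S),\qquad u=B^{-T}v.$$

Almost surely, y is not in the span of fewer than N columns, so x has no zero entry. By the subgradient condition, x extended by zeros solves Eq. (4) if and only if $|a_k^Tu|\le w_k$ for all $k\notin S$. Equality has probability zero, because $w_k$ has a density and is independent of u.

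Let $\mathcal E_S$ be the event that all these inequalities are strict. On $\mathcal E_S$, every solution x′ of Eq. (1) satisfies

$$\sum_kw_k|x_k'|\ge u^TAx'=u^Ty=\sum_{i\in S}w_i|x_i|,$$

and equality forces x′ to vanish outside S. The minimizer is then unique. The linear program always has a minimizer supported on linearly independent columns. Consequently, the events $\mathcal E_S$ partition the probability space up to a null set, and $\hat S=S$ on $\mathcal E_S$.

Since $AA^T=I$, we have $\sum_{k\notin S}(a_k^Tu)^2=|u|^2-|v|^2$. The Rayleigh distribution therefore gives

$$P(\mathcal E_S\mid x,v)=\exp\big(-\tfrac12|B^{-T}v|^2+\tfrac12|v|^2\big).$$

The pair (x,v) takes values in $\bigcup_sO_s\times O_s$, where its density is

$$(2\pi)^{-N/2}|\det B|\,e^{-|Bx|^2/2}\;e^{-|v|^2/2}\prod_i|v_i|.$$

Multiplying the last two expressions, we find that the density of (x,v) restricted to $\mathcal E_S$ is

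$$(2\pi)^{-N/2}|\det B|\,\exp\big(-\tfrac12|Bx|^2-\tfrac12|B^{-T}v|^2\big)\prod_i|v_i|. \tag{10}$$

*Step 2: change of variables.* Put

$$z=Bx-B^{-T}v,\qquad p_i=x_iv_i=w_i|x_i|.$$

These relations are Eq. (7) with $G=B^TB$ and $b=B^Tz$. By Lemma 1, the map $(x,v)\mapsto(z,p)$ is a bijection from each $O_s\times O_s$ onto $\mathbf R^N\times(0,\infty)^N$. The absolute value of its Jacobian is

$$\frac1{|\det B|}\left|\det\begin{pmatrix}G&-I\\ \operatorname{diag}v&\operatorname{diag}x\end{pmatrix}\right|=\frac{|\Delta_s|}{|\det B|}\ne0 .$$

Moreover,

$$\tfrac12|Bx|^2+\tfrac12|B^{-T}v|^2=\tfrac12|z|^2+\sum_ip_i.$$

Hence Eq. (10) yields the following joint density of the optimal basis S, the vectors z and p, and the sign vector s:

$$(\det A_S)^2\cdot(2\pi)^{-N/2}e^{-|z|^2/2}\cdot e^{-\sum_ip_i}\cdot\omega_s . \tag{11}$$

*Step 3: summation over the signs.* By Lemma 1, $\sum_s\omega_s=1$ for all S, z and p. Summing Eq. (11) over s leaves a product of a standard Gaussian density in z, exponential densities in the $p_i$, and the mass $(\det A_S)^2$. This proves (i) and (ii).

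It also shows that $\omega_s$ is the conditional probability of the sign vector s, given $(\hat S,z,p)$. Since $G_{kk}=|a_k|^2$, Eq. (8) gives

$$E[\hat x_k^2\mid\hat S,z,p]=p_k/|a_k|^2\qquad(k\in\hat S).$$

By the Cauchy–Binet formula,

$$P(k\notin\hat S)=\sum_{S\not\ni k}(\det A_S)^2=\det(I-a_ka_k^T)=1-|a_k|^2.$$

Thus $E\hat x_k^2=P(k\in\hat S)/|a_k|^2=1$ if $a_k\neq0$. A zero column belongs to no basis. In particular, $\hat x$ is square integrable. By Eq. (8), the conditional means of $\hat x_k$ and of $\hat x_j\hat x_k$, $j\ne k$, vanish. This proves (iii). ∎

By Eq. (6), $E\|\tilde f\|^2=\sigma^2\sum_kd_k\|\varphi_k\|^2$ when A has no zero column. This holds whatever the angles between the reconstruction functions are, and however ill-conditioned the submatrices $A_S$ may be.

Theorem 1 has two immediate consequences outside sampling theory.

**Corollary 1:** Give the edges of a finite connected graph with n ≥ 2 vertices independent Rayleigh lengths. Give its vertices centered Gaussian demands, independent of the lengths, whose covariance is the graph Laplacian. Then the cheapest flow meeting the demands is supported on a uniformly distributed spanning tree. Its cost has the Gamma(n−1,1) distribution and is independent of the tree.

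*Proof:* Take D = I, σ = 1, and for A the oriented incidence matrix with one row deleted. Its bases are the spanning trees, and each has determinant ±1. ∎

The second is a mean width counterpart of Vaaler's theorem on volumes [19].

**Corollary 2:** Every N-dimensional central section of $[-1,1]^K$ has mean width at least that of $[-1,1]^N$.

*Proof:* Let the rows of A be an orthonormal basis of the subspace, and let $y\sim\mathcal N(0,I)$. Denote the minimum in Eq. (4), with D = I, by F(w,y). By duality, $F(\mathbf 1,y)=\max\{u^Ty:\|A^Tu\|_\infty\le1\}$, which is the support function of the section. The function F is concave and positively homogeneous in w, and $Ew_k=\sqrt{\pi/2}$. Jensen's inequality and Theorem 1 (ii) give

$$N=EF(w,y)\le\sqrt{\pi/2}\;EF(\mathbf 1,y).$$

For $[-1,1]^N$, the Gaussian mean of the support function is $N\sqrt{2/\pi}$. ∎

## IV. Minimum Variance with N Reconstruction Functions

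We now answer the question of the Introduction. In this section, Eq. (4) is used with D = I.

**Theorem 2:** Consider the standard case.

(i) The rule (4) has $J\le\sigma^2K$ for every A. For all $N\le K$,

$$\max_{AA^T=I}\ \inf_{N\text{-term rules}}J=\sigma^2K. \tag{12}$$

(ii) Suppose that A has no zero column. Let $f=\sum_kc_k\varphi_k$, where $c\sim\mathcal N(0,\tau^2I)$, the noise ε and the weights are independent, and let $y=Ac+\varepsilon$. Then the rule (4) satisfies

$$E\|\tilde f-f\|^2=\sigma^2K+2\tau^2(K-N). \tag{13}$$

The minimum of this error over all consistent reconstructions, with any number of terms, is $\sigma^2N+\tau^2(K-N)$.

*Proof:* (i) The upper bound is Theorem 1 (iii). For the lower bound, partition $\{1,\dots,K\}$ into N nonempty blocks of sizes $K_n$. Let the nth row of A be $K_n^{-1/2}$ times the indicator of the nth block. Almost surely, no $y_n$ is zero. An N-term solution then has exactly one nonzero entry in each block, equal to $\sqrt{K_n}\,y_n$. Every N-term rule therefore has $J=\sigma^2\sum_nK_n=\sigma^2K$.

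(ii) Put $\rho^2=\sigma^2+\tau^2$. Then $y\sim\mathcal N(0,\rho^2I)$, so $E|\hat x|^2=\rho^2K$. Since $E[c\mid y,w]=(\tau^2/\rho^2)A^Ty$ and $A\hat x=y$, we have

$$E\,\hat x^Tc=(\tau^2/\rho^2)E|y|^2=\tau^2N.$$

Hence $E|\hat x-c|^2=\rho^2K-2\tau^2N+\tau^2K$, which is Eq. (13).

Any consistent reconstruction has coefficients $A^Ty+h$ with Ah = 0. Its squared error is $|\varepsilon|^2+|h-(I-A^TA)c|^2$. The vector $(I-A^TA)c$ is centered and independent of y, so h = 0 is optimal. This gives the stated minimum. ∎

Randomization is not needed for the value in Eq. (12). By averaging, each A admits a fixed weight vector with $J\le\sigma^2K$. Dependence on the samples, however, is needed.

**Theorem 3:** There is an absolute constant κ > 0 with the following property. For all N ≥ 1 and K ≥ 2N, some N×K matrix with $AA^T=I$ and no zero column satisfies, in the standard case,

$$J[L_S]\ge\kappa\,\sigma^2K\sqrt N\qquad\text{for every basis }S. \tag{14}$$

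The same bound then holds for every random choice of S that is independent of the samples.

*Proof:* We use two known estimates for matrices with independent standard Gaussian entries.

- There are absolute constants $C_1,C_2,c_2>0$ such that, for $1\le j\le N/2$, the jth smallest singular value of an N×N matrix exceeds $C_1j/\sqrt N$ with probability at most $C_2e^{-c_2j^2}$ [20].
- The smallest singular value of an N×2N matrix is below $(\sqrt2-1)\sqrt N-t$ with probability at most $e^{-t^2/2}$ [21].

First let K = 2N with N large. Let Γ be an N×2N Gaussian matrix, and put $j=\lceil\sqrt{2N/c_2}\,\rceil$. There are at most $4^N$ submatrices $\Gamma_S$ of size N×N, and $4^Ne^{-2N}\to0$. With positive probability, therefore, $\Gamma\Gamma^T\succeq(N/16)I$, and every $\Gamma_S$ is invertible with

$$\|\Gamma_S^{-1}\|_F^2\ge j\cdot\frac{N}{C_1^2j^2}.$$

The matrix $A=(\Gamma\Gamma^T)^{-1/2}\Gamma$ has orthonormal rows, and

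$$\|A_S^{-1}\|_F^2=\|\Gamma_S^{-1}(\Gamma\Gamma^T)^{1/2}\|_F^2\ge\frac{N^2}{16C_1^2j}\ge\kappa'N^{3/2}$$

for an absolute κ′ > 0. Since $AA^T=I$ always implies $\|A_S^{-1}\|_F^2\ge N$, decreasing κ′ covers the finitely many remaining N.

For general K ≥ 2N, put $m=\lfloor K/(2N)\rfloor\ge K/(4N)$. Replace each column $a_k$ by $m_k\ge m$ copies of $a_k/\sqrt{m_k}$, where $\sum_km_k=K$. This preserves $AA^T=I$. A basis uses at most one copy of each column, and the corresponding row of the inverse is multiplied by $\sqrt{m_k}$. Eq. (14) follows with κ = κ′/4. The last assertion follows by averaging over S. ∎

## V. The Over-Determined Case

Now let N > K, let A have rank K, and let

$$y=Ac+\varepsilon,\qquad\varepsilon\sim\mathcal N(0,\sigma^2I),$$

where c is arbitrary and deterministic. Almost surely, a reconstruction can be consistent with at most K of the samples. Suppose that these are drawn by volume sampling, independently of y. For rows in general position, the covariance is then N−K+1 times the least squares covariance $\sigma^2(A^TA)^{-1}$ [14].

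We select them instead by

$$\hat c=\arg\min_{x\in\mathbf R^K}\sum_{n=1}^Nw_n|y_n-(Ax)_n|, \tag{15}$$

with independent Rayleigh weights. Randomly weighted objectives of this kind are used for resampling, with an asymptotic justification [22]. For Rayleigh weights, the result is exact at every sample size.

Let $A^\dagger=(A^TA)^{-1}A^T$ and $\Pi=AA^\dagger$. For a set T of samples, $A^{(T)}$ denotes the submatrix with rows in T.

**Theorem 4:** For every real N×K matrix A of rank K < N and every c, the estimator (15) is almost surely unique and consistent with exactly K samples. A set T of K samples is selected with probability $(\det A^{(T)})^2/\det(A^TA)$. Moreover,

$$E\hat c=c,\qquad\operatorname{Cov}\hat c\preceq2\sigma^2(A^TA)^{-1}, \tag{16}$$

with equality if $\Pi_{nn}<1$ for all n. The minimum in Eq. (15), divided by σ, has the Gamma(N−K,1) distribution.

*Proof:* Let C be an (N−K)×N matrix with $CC^T=I$ and $C^TC=I-\Pi$. As x varies, the residual y−Ax runs over all solutions r of $Cr=C\varepsilon$. The optimal residual $\hat r$ is thus given by Eq. (4) for the matrix C, with D = I, and Theorem 1 applies.

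This proves uniqueness and the gamma law. It also shows that the zero set T of $\hat r$ is the complement of a basis S of C, which is selected with probability $(\det C_S)^2$. Complementary minors of the orthogonal matrix $[\,A(A^TA)^{-1/2}\ \ C^T\,]$ have equal absolute values, and this gives the law of T.

The nth column of C vanishes exactly when $\Pi_{nn}=1$. Let Z be the diagonal indicator matrix of these indices. By Theorem 1 (iii),

$$E\hat r=0,\qquad E\hat r\hat r^T=\sigma^2(I-Z).$$

The vector $\hat r$ depends only on $(C\varepsilon,w)$, so it is independent of Πε. Further, $(I-\Pi)\varepsilon=(I-\Pi)\hat r$ and $Z(I-\Pi)=0$. Hence

$$E\hat r\varepsilon^T=(E\hat r\hat r^T)(I-\Pi)=\sigma^2(I-\Pi).$$

It follows that $A(\hat c-c)=\varepsilon-\hat r$ has mean zero and covariance

$$\sigma^2\big[I-2(I-\Pi)+(I-Z)\big]=\sigma^2(2\Pi-Z).$$

Multiplying by $A^\dagger$ on the left and by its transpose on the right gives Eq. (16). ∎

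The factor 2 cannot be lowered for all A by any unbiased estimator that interpolates K samples with independent rows. Let each coefficient be sampled twice, so that least squares has variance σ²/2 in each coordinate. The estimator must return one sample from each pair. In each coordinate, it differs from least squares by plus or minus half the difference of the pair, which has second moment σ²/2. This deviation is an unbiased estimator of zero, so it is uncorrelated with the minimum variance unbiased estimator. The variance is therefore σ².

As an example, Eq. (16) can be checked by hand for three samples of a constant, with σ = 1. The probability that one weight exceeds the sum of the other two is

$$3\int_0^\infty\!\!\int_0^\infty st\,e^{-(s^2+st+t^2)}\,ds\,dt=1-\frac{\pi}{3\sqrt3}.$$

In that event, Eq. (15) returns the sample with the dominant weight, whose variance is 1. Otherwise it returns the median, whose variance is $1-\sqrt3/\pi$. The overall variance is

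$$1-\frac{\pi}{3\sqrt3}\cdot\frac{\sqrt3}{\pi}=\frac23,$$

exactly twice that of the sample mean.

## VI. Conclusion

We selected the subspace L from the samples by an ℓ¹ minimization with Rayleigh weights. For every real sampling matrix of full row rank, and Gaussian samples satisfying Eq. (3), we obtained the distribution of the selected subspace and the covariance of the reconstruction exactly. In the standard case, the worst-case minimum variance with N reconstruction functions is σ²K. For K ≥ 2N, fixing the N functions in advance can lose a factor of order √N against this value. In the over-determined case with white Gaussian noise, the same rule is unbiased and at most doubles the least squares covariance.

Two restrictions remain. The under-determined rule is nonlinear, and we do not claim that its mean equals a linear projection of each fixed signal. The proof also uses the form (3) of the covariance, and we leave open whether equally sharp bounds hold for all Gaussian noise with covariance dominated by $\sigma^2ADA^T$.
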